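# Community Network Auto-Regression with Node-Specific Momentum: How Long Must the Series Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The community network autoregression (CNAR) of Chen, Fan and Zhu gives all $N$ nodes the same momentum coefficient. This paper asks what it costs to give each node its own, when the latent factors are unknown and the errors are only assumed to be strongly mixing in time. An antisymmetric cross-sectional moment cancels all $N$ momentum coefficients exactly. It leads to closed-form estimators of the community effects that are $\sqrt{NT}$-consistent and asymptotically normal even when the series length $T$ is polylogarithmic in $N$. We also determine how long the series must be. Let $T_*$ be the lag at which the mixing bound falls to $N^{-1/2}$. The sharp threshold for the $\sqrt{NT}$ rate is $T_*$ for the effect of one community on another, and $2T_*$ for the effect of a community on itself. Under a common momentum, $T_*$ suffices for both. Below the thresholds we find the exact minimax exponents.

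**KEY WORDS:** Network autoregression; Incidental parameters; Latent factors; Strong mixing; Minimax rate.

## 1 Introduction

Take a network whose $N$ nodes fall into $K$ communities, recorded by a membership matrix $\Theta$. A response $y_{it}$ is observed on node $i$ at times $t=0,\dots,T$, and $y_t=(y_{1t},\dots,y_{Nt})^\top$. Typically $N$ is far larger than $T$.

Extending the network autoregression of Zhu et al. (2017), Chen, Fan and Zhu (2023) proposed the CNAR model
$$
y_t=\Theta B\Theta^\top y_{t-1}+\beta y_{t-1}+Z_{t-1}\gamma+\Lambda f_t+e_t. \tag{1.1}
$$
Here $B$ holds the community effects, $\beta$ is the momentum, $Z_{t-1}$ holds covariates and $f_t$ is a vector of latent factors. They estimate the model by weighted least squares, with rate $\sqrt{NT}$. They also remark that $\beta$ could be replaced by a diagonal matrix, but do not analyze that extension.

Two difficulties arise. First, each momentum $\beta_i$ can be learned only from one short series, and the resulting biases do not average out across nodes. Second, any serial dependence in $e_{it}$ makes $y_{i,t-1}$ endogenous. A community may then look persistent because its members influence each other, because they are individually sluggish, or because their shocks linger.

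Existing work treats parts of this problem. Yin, Safikhani and Michailidis (2023) allow node-specific coefficients, which are estimated at rate $\sqrt T$. Zhu, Xu and Fan (2025) and Andreou, Baek and Pipiras (2027) restrict them to finitely many values. Barigozzi, Cavaliere and Moramarco (2022) allow autocorrelated factors with common coefficients.

In panels with factors and a common autoregressive coefficient, least squares has a bias of order $1/T$ in general (Moon and Weidner, 2017), and fixed-$T$ methods require exactly valid instruments (Ahn, Lee and Schmidt, 2013). With heterogeneous coefficients, Chudik and Pesaran (2015) take $N$ and $T$ comparable, and Norkutė et al. (2021) use exogenous covariates as instruments. Chamberlain (2022) shows that heterogeneous coefficients on predetermined regressors can destroy identification for fixed $T$. We know of no result that determines the series length needed when both difficulties are present.

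This article determines it. Suppose the mixing coefficients of the errors are $O(\varphi(j))$, where $\varphi(x)=\exp(-\kappa x^r)$, and define $T_*$ by $\varphi(T_*)=N^{-1/2}$. Under generic rank conditions we obtain the following, up to a factor $1+o(1)$ in the argument of $\varphi$.

| Parameter | Minimax error | Threshold for the $\sqrt{NT}$ rate |
|---|---|---|
| Effect of one community on another | $(NT)^{-1/2}+\varphi(T)$ | $T_*$ |
| Effect of a community on itself | $(NT)^{-1/2}+\varphi(T/2)$ | $2T_*$ |

The doubling is caused by the node-specific momentum, since it disappears when the momentum is common. The estimators need one singular value decomposition each. They never estimate a $\beta_i$ or an autocovariance of the errors.

The factor two is related to a known fact about mixtures: two conditionally independent measurements do not identify a nonparametric mixture, whereas three generally do (Hall and Zhou, 2003; Allman, Matias and Rhodes, 2009). We show that the ambiguity left by two measurements is enough to change the within-community effect, while the cross-community effects stay identified. Three time blocks must therefore be used, and they can be only $T/2$ apart.

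### 1.1 Notation and organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|G\|_\infty$ for the largest absolute row sum, $\sigma_{\min}$ for the smallest singular value, and $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$. The constants $c$ and $C$ may change from line to line. All limits are taken as $N,T\to\infty$ with $T\le N$.

Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the upper and lower bounds, and Section 5 summarizes. The proofs are in Appendices A and B.

## 2 Community Autoregression with Node-Specific Momentum

### 2.1 Model and notations

Let community $l$ have $n_l$ nodes and average response $\bar y_{lt}$, and let $k_i$ be the community of node $i$. We study
$$
y_{it}=\beta_i y_{i,t-1}+\sum_{l=1}^K g_{k_il}\,\bar y_{l,t-1}+\lambda_i^\top f_t+e_{it},\qquad 1\le t\le T. \tag{2.1}
$$
The target is $G=(g_{kl})$. The momenta $\beta_i$, the loadings $\lambda_i\in\mathbb R^M$ and the factors $f_t\in\mathbb R^M$ are unknown and nonrandom. Random factors are handled by conditioning on their path. Put $m_{it}=\mathbb Ey_{it}$ and $e_{i0}=y_{i0}-m_{i0}$.

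Fix $\kappa>0$, $r\in(0,1]$ and $\bar\beta\in(0,1)$, with $\bar\beta\le e^{-\kappa}$ if $r=1$.

**Assumption 1** (Parameters). The numbers $K$ and $M$ are fixed and known, and $n_l\ge c_0N$ for all $l$. Moreover $|\beta_i|\le\bar\beta$ and $\bar\beta+\|G\|_\infty\le1-c_0$. The quantities $\|\lambda_i\|$, $\|f_t\|$ and $|m_{i0}|$ are at most $C_0$.

**Assumption 2** (Errors). The sequences $(e_{it})_{0\le t\le T}$ are independent across $i$, with $\mathbb Ee_{it}=0$ and $\mathbb E\exp(|e_{it}|/C_0)\le C_0$. For $j\geq 1$ and events $A\in\sigma(e_{is}:s\le t)$ and $A'\in\sigma(e_{is}:s\ge t+j)$,
$$
|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le C_0\varphi(j),\qquad \varphi(x)=\exp(-\kappa x^r).
$$

**Remark 1.** (Relation to the CNAR model). In the notation of (1.1), $G=B\Theta^\top\Theta$. Its entries are on the same scale as the rotated effects estimated by Chen, Fan and Zhu. The mixing bound has the form of their Assumption B.3, although their least squares theory also takes the errors to be serially uncorrelated. We require neither this nor stationarity, so variances and autocorrelations may change with the node and with time.

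**Remark 2.** (Communities and covariates). We take the communities as known. The upper bounds carry over to any procedure that recovers them exactly from the network with probability tending to one. Centered covariates can be absorbed into $e_{it}$ when the sum satisfies Assumption 2.

### 2.2 A reformulation without momentum

Fix a community $k$. Let $g$ be the $k$th row of $G$, written as a column, and let $\langle\cdot\rangle$ denote the average over the nodes $i$ of this community.

For $\eta\in(0,1/4)$ let $b=\lfloor\eta T\rfloor$. We use an early, a late and a middle block:
$$
I_1=\{1,\dots,b\},\qquad I_2=(T-b)+I_1,\qquad I_0=\lfloor (T-b)/2\rfloor+I_1.
$$
For $j=1,2$, stack the values of $y_{it}$, $y_{i,t-1}$ and $e_{it}$ over $t\in I_j$ into vectors $\mathbf y_{ij}$, $\mathbf x_{ij}$ and $\mathbf e_{ij}$. Let $X_j\in\mathbb R^{b\times K}$ hold the lagged community averages, and let $F_j\in\mathbb R^{b\times M}$ hold the factors. Then
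$$
\mathbf y_{ij}=\beta_i\mathbf x_{ij}+X_jg+F_j\lambda_i+\mathbf e_{ij}.
$$

Given node weights $a_i$, form the observable $b\times b$ matrix
$$
S=\big\langle a_i(\mathbf y_{i1}\mathbf x_{i2}^\top-\mathbf x_{i1}\mathbf y_{i2}^\top)\big\rangle .
$$
The term $\beta_i\mathbf x_{i1}\mathbf x_{i2}^\top$ occurs once with each sign and cancels. Hence, exactly,
$$
S=X_1g\,w_2^\top-w_1g^\top X_2^\top+V_1JV_2^\top+E, \tag{2.2}
$$
where
$$
w_j=\langle a_i\mathbf x_{ij}\rangle,\qquad H_j=\langle a_i\mathbf x_{ij}\lambda_i^\top\rangle,\qquad V_j=(F_j,H_j),
$$
$$
J=\begin{pmatrix}0&I_M\\-I_M&0\end{pmatrix},\qquad E=\big\langle a_i(\mathbf e_{i1}\mathbf x_{i2}^\top-\mathbf x_{i1}\mathbf e_{i2}^\top)\big\rangle .
$$
All the nuisance parameters now enter through one matrix of rank at most $2M$. We use two choices of weights and observed regressors $W_j$:

- **Version 1:** $a_i=1$ and $W_j=X_j$. In this case $w_j$ is the $k$th column of $X_j$, and $g_{kk}$ cancels from (2.2).
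- **Version 2:** $a_i=b^{-1}\sum_{t\in I_0}y_{it}\bar y_{kt}$ and $W_j=(X_j,w_j)$.

### 2.3 Rank conditions

Let $D_j=(W_j,V_j)$. A superscript $0$ means that every $y_{it}$ in a quantity has been replaced by $m_{it}$.

**Assumption 3** (Rank). For each $\eta\in(0,1/4)$, all $T\ge T_0(\eta)$ and $j=1,2$, we have $\sigma_{\min}(D_j^0)\ge c_0\sqrt b$, (a) for Version 1, and (b) for Version 2.

Set $f_t=0$ for $t\le0$. Call a bounded factor path *regular* if $T^{-1}\sum_{t\le T}(\sum_{j\ge0}c_j^\top f_{t-j})^2$ has a positive limit for every nonzero absolutely summable sequence $(c_j)$. Almost every path of a bounded stationary ergodic process with positive definite spectral density is regular. A *type* is a set of nodes sharing the same $(\beta_i,\lambda_i)$.

**Proposition 2.1.** *Let the factor path be regular and $\max_i|\beta_i|+\|G\|_\infty<1$. Suppose each community consists of finitely many fixed types with positive limiting proportions.*

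*(a) If community $k$ has at least $M+2$ types, then Assumptions 3(a) and 3(b) hold for Lebesgue-almost every value of $G$ and the type parameters.*

*(b) Suppose all nodes have the same momentum. Let $\bar\Lambda\in\mathbb R^{K\times M}$ hold the limiting mean loadings of the communities, and let $\Sigma_k$ be the limiting covariance of the loadings in community $k$. Then Assumption 3(a) holds if $\Sigma_k$ is nonsingular and $(G\bar\Lambda,\dots,G^K\bar\Lambda)$ has rank $K$.*

The proof is in Appendix A.3. The upper bounds below do not assume finitely many types. Assumption 3(b) fails when all momenta coincide, so that case gets its own estimator.

## 3 Estimation

### 3.1 Estimation of the community effects

Both versions follow the same two steps. The idea of reconstructing a low-rank term from the part of a matrix that contains no other signal is familiar from matrix completion; see Owen and Perry (2009).

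In the first step, let $\Pi_j$ project onto the orthogonal complement of the columns of $W_j$. Let $U_1$ and $U_2$ hold the leading $2M$ left and right singular vectors of $\Pi_1S\Pi_2$. Set
$$
\hat D_1=(W_1,\;SU_2),\qquad \hat D_2=(W_2,\;S^\top U_1).
$$

In the second step, let $\hat P_j$ consist of the columns of $\hat D_j(\hat D_j^\top\hat D_j)^{-1}$ that correspond to $W_j$. Let $\hat p$ be the column of $\hat P_1$ corresponding to community $l$, and let $\hat q$ be the column of $\hat P_2$ corresponding to $w_2$. The estimator from Version $d$ is
$$
\hat g^{(d)}_{kl}=\hat p^\top S\hat q ,
$$
where $l\ne k$ if $d=1$. Its standard error is $\hat s=(\langle\hat\psi_i^2\rangle/n_k)^{1/2}$, with
$$
\hat\psi_i=a_i\,\hat p^\top\big\{(\mathbf y_{i1}-X_1\hat g^{(2)})\mathbf x_{i2}^\top-\mathbf x_{i1}(\mathbf y_{i2}-X_2\hat g^{(2)})^\top\big\}\hat q .
$$
Here $\hat g^{(2)}$ is the Version 2 estimate of the whole row $g$.

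### 3.2 Estimation under a common momentum

If $\beta_i=\beta$ throughout community $k$, the middle block is not needed. Let $\hat p_j$ be the $k$th column of $\hat P_j$ in Version 1. Put $Y_i=\hat p_1^\top\mathbf y_{i1}$ and $L_{ij}=\hat p_j^\top\mathbf x_{ij}$, and define
$$
\tilde\beta=\frac{\langle Y_i(L_{i2}-1)\rangle}{\langle L_{i1}(L_{i2}-1)\rangle},\qquad \tilde g_{kk}=\langle Y_i\rangle-\tilde\beta .
$$

## 4 Theoretical Properties

### 4.1 Asymptotic properties of the estimators

Fix $\eta\in(0,1/4)$ and define the bias levels
$$
\varpi_1=\varphi\big((1-4\eta)T\big),\qquad \varpi_2=\varphi\big((1-4\eta)T/2\big).
$$
All bounds are uniform over the models that satisfy the assumptions with given constants.

**Theorem 4.1** (Rates of Convergence). *Let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3(a), $\hat g^{(1)}_{kl}-g_{kl}=O_p\{(NT)^{-1/2}+\varpi_1\}$ for $l\ne k$.*

*(b) Under Assumption 3(b), $\hat g^{(2)}_{kl}-g_{kl}=O_p\{(NT)^{-1/2}+\varpi_2\}$ for all $l$, including $l=k$.*

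*(c) Under Assumption 3(a), suppose that $\beta_i=\beta$ in community $k$ and $\|\langle\lambda_i\rangle\|\ge c_0$. Then $\tilde\beta-\beta$ and $\tilde g_{kk}-g_{kk}$ are $O_p\{(NT)^{-1/2}+\varpi_1\}$.*

The proof is in Appendix A.1. Although the model has $N(M+1)+TM$ nuisance parameters, the bias is smaller than every power of $1/T$. Inference therefore needs no bias correction.

**Theorem 4.2** (Asymptotic Normality). *Let Assumptions 1–3 hold, and suppose $\operatorname{cov}(e_{i1},\dots,e_{iT})\succeq c_0I$ for every $i$. If $T/N\to0$ and $\sqrt{NT}\,\varpi_d\to0$, then*
$$
(\hat g^{(d)}_{kl}-g_{kl})/\hat s\to_d N(0,1),
$$
*and $\hat s$ is of exact order $(NT)^{-1/2}$ in probability.*

The proof is in Appendix A.2.

### 4.2 Lower bounds and the two thresholds

Fix a regular factor path. Let $\mathcal P$ be the class of models with this path that satisfy Assumptions 1–3, with $C_0$ and $T_0(\cdot)$ large enough and $c_0$ small enough. In the next theorem the infimum runs over all estimators, including those that know the factors.

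**Theorem 4.3** (Minimax Lower Bounds). *There is $c>0$ such that, for $l\ne k$,*
$$
\liminf\ \inf_{\hat g}\sup_{\mathcal P}\ \mathbb P\Big(|\hat g-g_{kl}|\ge c\{(NT)^{-1/2}+\varphi(T)\}\Big)\ge\frac14 ,
$$
*and*
$$
\liminf\ \inf_{\hat g}\sup_{\mathcal P}\ \mathbb P\Big(|\hat g-g_{kk}|\ge c\{(NT)^{-1/2}+\varphi(T/2)\}\Big)\ge\frac14 .
$$

The proof is in Appendix B. It compares $G=0$ with one nonzero effect, so the bounds already apply to testing whether a community effect is present.

Now let $T_*=\{\log N/(2\kappa)\}^{1/r}$, so that $\varphi(\tau T_*)=N^{-\tau^r/2}$. Taking $\eta$ small in Theorem 4.1 and comparing with Theorem 4.3 gives the main conclusion.

**Corollary 4.4** (Sharp Thresholds).

*(a) Let $l\neq k$. The minimax rate for $g_{kl}$ over $\mathcal P$ is $(NT)^{-1/2}$ if $\liminf T/T_*>1$. It is $N^{-\tau^r/2+o(1)}$ if $T/T_*\to\tau\in(0,1)$.*

*(b) The minimax rate for $g_{kk}$ over $\mathcal P$ is $(NT)^{-1/2}$ if $\liminf T/T_*>2$. It is $N^{-(\tau/2)^r/2+o(1)}$ if $T/T_*\to\tau\in(0,2)$.*

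We add two comments. First, for $1<\tau<2$, Theorem 4.1(c) gives the $\sqrt{NT}$ rate for $g_{kk}$ under a common momentum. With node-specific momentum, every estimator loses a power of $N$ in the same range.

Second, the two kinds of effect differ for an algebraic reason. Inside community $k$, the transition matrix is $\operatorname{diag}(\beta_i)+g_{kk}\mathbf 1\mathbf 1^\top/n_k$. This matrix is symmetric, so a rotation of the nodes makes it diagonal. The rotation converts the within-community effect into momentum, and it preserves the cross-sectional second moments of the mean paths. Version 2 escapes this ambiguity by using third moments, at the price of a third time block.

## 5 Summary

Node-specific momentum and serially dependent errors are compatible with $\sqrt{NT}$ inference in community network autoregression. Under geometric mixing, $N$ may even grow exponentially with $T$. The required length is $T_*$ for cross-community effects and $2T_*$ for within-community effects.

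Some questions remain open. First, the lower bounds use error laws that change with time and with the factor path. If the errors are known to be stationary and independent of the factors, our estimators remain valid, but shorter series may suffice. Second, we have not tried to minimize the asymptotic variance or studied finite-sample behavior. Last, $K$ and $M$ are fixed and known, and we do not treat $T>N$.

## References

Ahn, S. C., Y. H. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. *J. Econometrics* 174, 1–14.

Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 3099–3132.

Andreou, P., C. Baek and V. Pipiras (2027). Homogeneity fusion for sparse grouped network VAR models. arXiv:2612.49976.

Barigozzi, M., G. Cavaliere and G. Moramarco (2022). Factor network autoregressions. arXiv:2208.02925.

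Chamberlain, G. (2022). Feedback in panel data models. *J. Econometrics* 226, 4–20.

Chen, E. Y., J. Fan and X. Zhu (2023). Community network auto-regression for high-dimensional time series. *J. Econometrics* 235, 1239–1256. arXiv:2007.05521.

Chudik, A. and M. H. Pesaran (2015). Common correlated effects estimation of heterogeneous dynamic panel data models with weakly exogenous regressors. *J. Econometrics* 188, 393–420.

Doukhan, P. (1994). *Mixing: Properties and Examples.* Springer.

Hall, P. and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31, 201–224.

Moon, H. R. and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. *Econometric Theory* 33, 158–195.

Norkutė, M., V. Sarafidis, T. Yamagata and G. Cui (2021). Instrumental variable estimation of dynamic linear panel data models with defactored regressors and a multifactor error structure. *J. Econometrics* 220, 416–446.

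Owen, A. B. and P. O. Perry (2009). Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Ann. Appl. Statist.* 3, 564–594.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Yin, H., A. Safikhani and G. Michailidis (2023). A general modeling framework for network autoregressive processes. *Technometrics* 65. arXiv:2110.09596.

Zhu, X., R. Pan, G. Li, Y. Liu and H. Wang (2017). Network vector autoregression. *Ann. Statist.* 45, 1096–1123.

Zhu, X., G. Xu and J. Fan (2025). Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes. *J. Econometrics* 249.

## Appendix A: Proofs of the Upper Bounds

Fix a version $d$, and write $\varpi=\varpi_d$ and $\epsilon=N^{-1/2}+\varpi$. Since $T\le N$, we have $\epsilon^2=O\{(NT)^{-1/2}+\varpi\}$.

Partition $D_j^0(D_j^{0\top}D_j^0)^{-1}=(P_j,Q_j)$ in the same way as $(W_j,V_j)$. The $m_{it}$ are bounded by Assumption 1, so Assumption 3 makes all entries of $P_j$ and $Q_j$ of order $O(1/b)$. The probabilistic estimates, and the variables $\psi_i$, are given in Lemma A.1 at the end of this appendix.

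### A.1 Proof of Theorem 4.1

**Step 1 (The matrices $\hat P_j$).** By Lemma A.1(i), with probability tending to one the singular values of $D_j$ are of order $\sqrt b$. The same then holds for $\Pi_jV_j$. By (2.2),
$$
\Pi_1S\Pi_2=\Pi_1V_1JV_2^\top\Pi_2+\Pi_1E\Pi_2 .
$$
The first term has exactly $2M$ nonzero singular values, all of order $b$. The second has norm $O_p(b\epsilon)$. Wedin's (1972) theorem bounds the change in a singular projector by a constant times the ratio of perturbation to gap. So $U_jU_j^\top$ is within $O_p(\epsilon)$ of the projector onto the columns of $\Pi_jV_j$. Therefore
$$
Z:=U_2(V_2^\top U_2)^{-1}=U_2U_2^\top V_2\,(V_2^\top U_2U_2^\top V_2)^{-1}
$$
is within $O_p(\epsilon/\sqrt b)$ of $\Pi_2V_2(V_2^\top\Pi_2V_2)^{-1}$, and hence of $Q_2$.

Because $W_2^\top U_2=0$, identity (2.2) gives
$$
SZJ^{-1}=V_1+EZJ^{-1}.
$$
This matrix has the same column space as $SU_2$, and it is within $O_p(\sqrt b\,\epsilon)$ of $V_1^0$. The matrix $\hat P_1$ depends on $SU_2$ only through its column space, to which it is orthogonal. Thus
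$$
\|\hat P_1-P_1\|=O_p(\epsilon/\sqrt b),\qquad
\hat P_1^\top V_1=-P_1^\top EQ_2J^{-1}+O_p(\epsilon^2)=O_p\{(NT)^{-1/2}+\varpi\}, \tag{A.1}
$$
where the last bound is Lemma A.1(ii). The same bounds hold for $\hat P_2$ by symmetry.

**Step 2 (Parts (a) and (b)).** By construction, $\hat p^\top X_1g=g_{kl}$, $\hat p^\top w_1=0$ and $w_2^\top\hat q=1$. Let $p$ and $q$ be the columns of $P_1$ and $P_2$ that correspond to $\hat p$ and $\hat q$. From (2.2), (A.1) and Lemma A.1(ii),
$$
\hat g^{(d)}_{kl}-g_{kl}=\hat p^\top E\hat q+\hat p^\top V_1JV_2^\top\hat q=\langle\psi_i\rangle+O_p(\epsilon^2). \tag{A.2}
$$
The same lemma gives $\langle\psi_i\rangle=O_p\{(NT)^{-1/2}+\varpi\}$.

**Step 3 (Part (c)).** We have $\langle L_{ij}\rangle=1$ and
$$
Y_i=\beta L_{i1}+g_{kk}+\zeta_i,\qquad \zeta_i=\hat p_1^\top(F_1\lambda_i+\mathbf e_{i1}).
$$
The term $\hat p_1^\top F_1$ is bounded by (A.1), and $\langle\lambda_iL_{i2}\rangle=H_2^\top\hat p_2=O_p(1)$. In $\hat p_1^\top\langle\mathbf e_{i1}\mathbf x_{i2}^\top\rangle\hat p_2$ and $\hat p_1^\top\langle\mathbf e_{i1}\rangle$, replacing $\hat p_j$ by the $k$th column $p_j$ of $P_j$ costs $O_p(\epsilon^2)$. Lemma A.1(ii) and (A.3) below then show that $\langle\zeta_iL_{i2}\rangle$ and $\langle\zeta_i\rangle$ are $O_p\{(NT)^{-1/2}+\varpi_1\}$. It remains to bound the denominator of $\tilde\beta$ from below.

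Let $\bar\lambda$ and $\Sigma$ be the mean and covariance of the loadings in community $k$, and let $h_t=\sum_{j\ge0}\beta^jf_{t-j}$. Then
$$
m_{it}-\langle m_{it}\rangle=(\lambda_i-\bar\lambda)^\top h_t+O(\bar\beta^t).
$$
The vectors $v_j=\sum_{t\in I_j}p_{j,t}h_{t-1}$ are bounded, and
$$
p_j^\top\mathbf x^0_{ij}=1+v_j^\top(\lambda_i-\bar\lambda)+O(1/b).
$$
The relation $p_j^\top H_j^0=0$ now reads $\Sigma v_j=-\bar\lambda+O(1/b)$. By Lemma A.1(i), the denominator equals
$$
v_1^\top\Sigma v_2+o_p(1)=v_1^\top\Sigma v_1+o_p(1)\ge c\|\Sigma v_1\|^2+o_p(1)=c\|\bar\lambda\|^2+o_p(1).
$$
This proves the bound for $\tilde\beta$. Finally, $\tilde g_{kk}-g_{kk}=\beta-\tilde\beta+\langle\zeta_i\rangle$. ∎

### A.2 Proof of Theorem 4.2

By (A.3) and Hölder's inequality, $\psi_i$ differs by $O(1/T)$ in $L^2$ from
$$
a_i^0\{(q^\top\mathbf x^0_{i2})\,p^\top\mathbf e_{i1}-(p^\top\mathbf x^0_{i1})\,q^\top\mathbf e_{i2}\}.
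$$
This linear form has variance at least $c_0(a_i^0q^\top\mathbf x_{i2}^0)^2\|p\|^2$. We have $\langle a_i^0q^\top\mathbf x^0_{i2}\rangle=q^\top w_2^0=1$. Also $\|p\|\ge c/\sqrt b$, because $p$ has inner product one with a column of $X_1^0$. Hence $\langle\operatorname{var}\psi_i\rangle\asymp1/T$.

The $\psi_i$ are independent and $\|\psi_i\|_4\le CT^{-1/2}$, so Lyapunov's theorem applies to their average. Their means and the remainder in (A.2) are $o_p\{(NT)^{-1/2}\}$ by hypothesis. Chebyshev's inequality gives $\langle\psi_i^2\rangle/\langle\operatorname{var}\psi_i\rangle\to_p1$.

It remains to compare $\hat\psi_i$ with $\psi_i$. The momentum cancels from $\hat\psi_i$ as in (2.2), so $\mathbf y_{ij}-X_j\hat g^{(2)}$ may be replaced by
$$
\mathbf e_{ij}+F_j\lambda_i+X_j(g-\hat g^{(2)}).
$$
In root mean square over $i$, the last two terms contribute $O_p(\epsilon+\|\hat g^{(2)}-g\|)$, by (A.1). Replacing $\hat p,\hat q,a_i,\mathbf x_{ij}$ by $p,q,a_i^\circ,\mathbf x_{ij}^\circ$ contributes $O_p(\epsilon)$, by (A.1), (A.4) and Hölder's inequality. Both contributions are $o_p(T^{-1/2})$. Thus $\langle(\hat\psi_i-\psi_i)^2\rangle=o_p(1/T)$, and the theorem follows. ∎

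### A.3 Proof of Proposition 2.1

Up to negligible terms, each column of $D_j^0$ is a fixed absolutely summable filter of the factors. Each block has length proportional to $T$. By regularity, $b^{-1}D_j^{0\top}D_j^0$ therefore converges to a matrix that does not depend on $j$ or $\eta$. This limit is nonsingular exactly when the transfer functions of the columns are linearly independent.

(a) The determinant of the limit is real-analytic on the convex open parameter set. It suffices to find one point at which it is nonzero for both versions.

Take $G=0$, and give all types distinct momenta $\beta_\theta$ and nonzero loadings $\lambda_\theta$. The transfer functions $z\lambda_\theta^\top/(1-\beta_\theta z)$ of the lagged mean paths, together with the constant ones of the factors, are linearly independent. So it is enough that, over the types of community $k$,
$$
(1,\lambda_\theta^\top)\ \text{ span }\mathbb R^{M+1},\qquad (1,a_\theta,a_\theta\lambda_\theta^\top)\ \text{ span }\mathbb R^{M+2},
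$$
where $a_\theta$ is the limit of the Version 2 weight $a_i^0$.

Let $\iota_j$ be the coordinate vectors of $\mathbb R^M$. Choose the loadings $\iota_1,2\iota_1,3\iota_1$ and $\iota_1+c\iota_j$ for $2\le j\le M$, and give any further types the loading $\iota_1$. The first spanning condition holds.

For the second, begin with all momenta equal to zero. Then $a_\theta=\lambda_\theta^\top\Gamma\bar\lambda$, where $\Gamma=\lim T^{-1}\sum_tf_tf_t^\top$, and these numbers are positive for small $c$. Suppose $u_0+a_\theta(u_1+v^\top\lambda_\theta)=0$ for every type. On the first three types, this is a quadratic vanishing at $1,2,3$, so $u_0=u_1=v_1=0$. The other types then give $v=0$. By continuity, the condition persists for small distinct momenta.

(b) Put $\zeta=z/(1-\beta z)$. The lagged community means have transfer function $\sum_{j\ge0}G^j\bar\Lambda\zeta^{j+1}$. Modulo the $k$th of these, the columns of $H_j^0$ have transfer function $\Sigma_k\zeta$. A linear relation thus takes the form
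$$
x^\top\sum_{j\ge0}G^j\bar\Lambda\zeta^{j+1}+u^\top+v^\top\Sigma_k\zeta=0 .
$$
The powers $\zeta^2,\dots,\zeta^{K+1}$ give $x=0$, and then $u=v=0$. ∎

### A.4 Technical lemma

We use two standard consequences of Assumption 2 (Doukhan, 1994, Sections 1.2 and 1.4). The first is Davydov's inequality. If $\xi$ and $\xi'$ depend on the errors of one node up to time $t$ and from time $t+j$ onward, respectively, then for $s>2$,
$$
|\operatorname{cov}(\xi,\xi')|\le C\varphi(j)^{1-2/s}\|\xi\|_s\|\xi'\|_s .
$$
The second is the moment bound, valid for every $s\ge2$ and nonrandom $c_t$,
$$
\Big\|\sum_{t=0}^Tc_te_{it}\Big\|_s\le C_s\sqrt T\max_t|c_t|. \tag{A.3}
$$

Define $y^\circ_{it}=m_{it}+\sum_{j=0}^t\beta_i^je_{i,t-j}$. These series are independent across nodes. Let $\mathbf x^\circ_{ij}$ be their lagged blocks. Put $a_i^\circ=1$ in Version 1, and $a_i^\circ=b^{-1}\sum_{t\in I_0}y^\circ_{it}\,\mathbb E\bar y_{kt}$ in Version 2.

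**Lemma A.1.** *Let Assumptions 1 and 2 hold.*

*(i) We have $\|D_j-D_j^0\|=O_p(\sqrt b\,\epsilon)$ and $\|\langle\mathbf x_{i1}\mathbf x_{i2}^\top-\mathbf x^0_{i1}\mathbf x_{i2}^{0\top}\rangle\|=O_p(b\epsilon)$.*

*(ii) We have $\|E\|=O_p(b\epsilon)$. If $p$ and $q$ are nonrandom with entries $O(1/b)$, then $p^\top Eq=\langle\psi_i\rangle+O_p(\epsilon^2)$, where*
$$
\psi_i=a_i^\circ\{(p^\top\mathbf e_{i1})(q^\top\mathbf x^\circ_{i2})-(p^\top\mathbf x^\circ_{i1})(q^\top\mathbf e_{i2})\}.
$$
*The $\psi_i$ are independent, with $|\mathbb E\psi_i|\le C\varpi$ and $\|\psi_i\|_4\le CT^{-1/2}$. The corresponding statements hold for each of the two terms of $E$.*

*Proof.* **Step 1 (Feedback).** Let $\Delta_t=(\bar y_{lt}-\mathbb E\bar y_{lt})_{l\le K}$. By (2.1),
$$
y_{it}=y_{it}^\circ+\sum_{j=0}^{t-1}\beta_i^j\,(G\Delta_{t-1-j})_{k_i}. \tag{A.4}
$$
Average this over a community and apply the Marcinkiewicz–Zygmund inequality to the independent variables $y_{it}^\circ$. For $\delta_s=\max_{l,t}\|\Delta_{lt}\|_s$ we get
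$$
\delta_s\le C_sN^{-1/2}+\delta_s\|G\|_\infty/(1-\bar\beta).
$$
Assumption 1 then gives $\delta_s\le C_sN^{-1/2}$.

**Step 2 (Distant products).** Let $h=T-2b$ in Version 1 and $h=(T-3b)/2$ in Version 2. Choose $\omega<1$ so close to one that $\varphi(h)^\omega\le\varpi$.

Let $\chi_i$ be the product of $e_{it}$ and at most two values of $y_i^\circ$, whose times lie on the same side of $t$ at distance at least $h$. We claim that $|\mathbb E\chi_i|\le C\varpi$.

If these times precede $t$, the claim is Davydov's inequality. Otherwise, expand each $y^\circ$ by its definition. The term with lags $j$ and $j'$ has expectation at most
$$
C\bar\beta^{j+j'}\varphi\big((h-j-j')_+\big)^\omega\le C\varphi(h)^\omega\,\frac{\bar\beta^{j}}{\varphi(j)^{\omega}}\,\frac{\bar\beta^{j'}}{\varphi(j')^{\omega}}
$$
in absolute value, because $x^r$ is subadditive. Terms containing a mean $m_{is}$ obey the same bound with the corresponding lag set to zero. The series $\sum_j\bar\beta^j\varphi(j)^{-\omega}$ converges, since either $r<1$ or $\bar\beta\le e^{-\kappa}$. This proves the claim.

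By independence across nodes, for nonrandom $|c_i|\le1$,
$$
\|\langle c_i\chi_i\rangle\|_s\le C_s\epsilon. \tag{A.5}
$$
Expanding the earlier variable in the same way gives $|\operatorname{cov}(y^\circ_{it},y^\circ_{it'})|\le C\varpi$ whenever $|t-t'|\ge h$.

**Step 3 (Conclusion).** The last covariance bound and Step 1 show that each entry of the matrices in (i) has $L^2$ norm $O(\epsilon)$. Bounding the spectral norm by the Frobenius norm proves (i).

Let $E^\circ$ be $E$ with $a_i^\circ$ and $\mathbf x_{ij}^\circ$ in place of $a_i$ and $\mathbf x_{ij}$. In each entry, the error belongs to an outer block, so the other times lie on one side of it at distance at least $h$. By (A.5), the entries of $E^\circ$ have $L^2$ norm $O(\epsilon)$.

Now substitute (A.4) and $\bar y_{kt}=\mathbb E\bar y_{kt}+\Delta_{kt}$ into $E$. Every term of $E-E^\circ$ contains a factor $\Delta$ that does not depend on $i$. This factor multiplies an average of the form (A.5), and the weights of these terms are summable. By Hölder's inequality, the entries of $E-E^\circ$ have $L^2$ norm $O(N^{-1/2}\epsilon)$.

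Finally, $p^\top E^\circ q=\langle\psi_i\rangle$. Step 2 bounds $\mathbb E\psi_i$, and (A.3) with Hölder's inequality bounds $\|\psi_i\|_4$. The argument treats the two terms of $E$ separately. ∎

## Appendix B: Proof of Theorem 4.3

### B.1 A reference configuration

Start from the configuration built in Appendix A.3(a), with $G=0$ and $m_{i0}=0$. Community $k$ has $\nu=M+2$ types $(\beta_\theta,\lambda_\theta)$ with proportions $\pi_\theta$, and every other community has one type. All momenta are distinct and lie in $(-\bar\beta,\bar\beta)$. Choose $c_0$ and $T_0(\cdot)$ so that Assumption 3 holds with $2c_0$.

Assumption 3 survives $o(1)$ changes in $G$, in the type parameters and in the proportions. It also survives the addition of a vanishing fraction of nodes with bounded parameters. Indeed, such changes move the entries of $D_j^0$ by $o(1)$, uniformly in $\eta$.

With independent standard normal errors, the Kullback–Leibler divergence between $G=0$ and a single effect of size $\delta$ is $O(NT\delta^2)$. Le Cam's two-point bound gives the term $(NT)^{-1/2}$ in both assertions.

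For the other terms we construct two priors, under which the nodes of community $k$ receive independent random types. The first prior has $G=0$, and the second has a single effect equal to $\delta$. Each puts mass $1-o(1)$ on $\mathcal P$, and the two laws of the data are at total variation distance $o(1)$. Then every estimator has error at least $\delta/2$, with probability at least $1/2-o(1)$, somewhere in $\mathcal P$.

Let $L$ be the lag matrix on $\mathbb R^{T+1}$, and write
$$
\mu(\beta,\lambda)=(I-\beta L)^{-1}(\lambda^\top f_t)_{0\le t\le T},\qquad m_\theta=\mu(\beta_\theta,\lambda_\theta).
$$
To each type we attach a law for its path. Given the types, we draw the paths $z_i$ independently and define the errors by
$$
e_i=(I-\beta_iL)\{z_i-\mathbb E(z_i\mid\text{type of }i)\}. \tag{B.1}
$$
Outside community $k$, we take $z_i\sim N(\mu(\beta_i,\lambda_i),I)$.

Every path law will be a finite mixture of normal laws with identity covariance and bounded means. The moment conditions of Assumption 2 therefore hold. For the mixing condition we use two facts. A law within total variation distance $\varepsilon$ of a product measure has mixing coefficients at most $3\varepsilon$. Passing from $z_i$ to $e_i$ shortens each gap by one period, which only affects the constant $C_0$.

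### B.2 Cross-community effects

Let $\delta=\varphi(T)$, and let $(\beta_*,\lambda_*)$ be the type of community $l$. When $g_{kl}=\delta$, the mean path of type $\theta$ is
$$
m'_\theta=m_\theta+\delta(I-\beta_\theta L)^{-1}L\,\mu(\beta_*,\lambda_*).
$$
Put $\check\lambda_\theta=\lambda_*/(\beta_*-\beta_\theta)$ and $\tilde\lambda_\theta=(\lambda_\theta-\delta\check\lambda_\theta)/(1-\delta)$. Partial fractions give
$$
m'_\theta=(1-\delta)\,\mu(\beta_\theta,\tilde\lambda_\theta)+\delta\,\mu(\beta_*,\check\lambda_\theta).
$$

Under the first prior, $G=0$. A node has parameters $(\beta_\theta,\tilde\lambda_\theta)$ with probability $(1-\delta)\pi_\theta$, and $(\beta_*,\check\lambda_\theta)$ with probability $\delta\pi_\theta$. Its path is $N(\mu(\beta_i,\lambda_i),I)$, and the data are $y=z$.

Under the second prior, $g_{kl}=\delta$. A node has parameters $(\beta_\theta,\lambda_\theta)$ with probability $\pi_\theta$, and its path law is
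$$
(1-\delta)\,N(\mu(\beta_\theta,\tilde\lambda_\theta),I)+\delta\,N(\mu(\beta_*,\check\lambda_\theta),I).
$$
This law has mean $m'_\theta$. Its mixing coefficient at any lag $j\le T$ is at most $3\delta\le3\varphi(j)$, so Assumption 2 holds.

The law of $z$ is the same under both priors. Lemma B.1 below shows that the laws of the data are within $CT\varphi(T)\to0$ of each other. This proves the first assertion.

### B.3 Within-community effects

Let $\varepsilon=\varphi(T/2)$ and $\delta=c\varepsilon$, with $c$ small.

**Step 1 (Rotating the types).** Put $v=(\sqrt{\pi_\theta})_{\theta\le\nu}$ and diagonalize
$$
\operatorname{diag}(\beta_\theta)-\delta vv^\top=O^\top\operatorname{diag}(\beta'_\theta)\,O .
$$
The $\beta_\theta$ are distinct, so we can take $O$ orthogonal with $\|O-I\|\le C\delta$ and $|\beta'_\theta-\beta_\theta|\le C\delta$. The vector $v'=Ov$ has positive entries and unit norm. Define
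$$
\pi'_\theta=(v'_\theta)^2,\qquad R_{\theta\alpha}=O_{\theta\alpha}v_\alpha/v'_\theta,\qquad m'_\theta=\sum_\alpha R_{\theta\alpha}m_\alpha,\qquad \lambda'_\theta=\sum_\alpha R_{\theta\alpha}\lambda_\alpha .
$$
The definition of $v'$ and the orthogonality of $O$ give
$$
\sum_\alpha R_{\theta\alpha}=1,\qquad \sum_\theta\pi'_\theta R_{\theta\alpha}R_{\theta\alpha'}=\pi_\alpha\mathbf 1\{\alpha=\alpha'\}. \tag{B.2}
$$

The vector $\xi_t=(v_\theta m_{\theta t})_\theta$ has transition matrix $\operatorname{diag}(\beta_\theta)$. Hence $O\xi_t=(v'_\theta m'_{\theta t})_\theta$ has transition matrix $\operatorname{diag}(\beta'_\theta)+\delta v'v'^\top$. Dividing coordinate $\theta$ by $v'_\theta$ yields
$$
m'_{\theta t}=\beta'_\theta m'_{\theta,t-1}+\delta\sum_\alpha\pi'_\alpha m'_{\alpha,t-1}+\lambda_\theta'^\top f_t. \tag{B.3}
$$
So the $m'_\theta$ are the mean paths of a population whose within-community effect is $\delta$.

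**Step 2 (Rotating the laws).** Split time into the halves $\{t\le T/2\}$ and $\{t>T/2\}$, indexed by $j=1,2$. On half $j$, let $\mathsf N^{j,\pm}_\theta$ be the normal law with identity covariance and mean $\pm m_\theta/(1-\varepsilon)$. Let $\bar{\mathsf N}^j$ be the uniform mixture of these $2\nu$ laws. Set
$$
\mathsf P^j_\theta=(1-\varepsilon)\mathsf N^{j,+}_\theta+\varepsilon\bar{\mathsf N}^j,
$$
$$
\mathsf Q^j_\theta=\sum_\alpha R_{\theta\alpha}\mathsf P^j_\alpha=(1-\varepsilon)\sum_\alpha R_{\theta\alpha}\mathsf N_\alpha^{j,+}+\varepsilon\bar{\mathsf N}^j .
$$
For small $c$, all entries of $R-I$ are at most $\varepsilon/(2\nu)$ in absolute value. The term $\varepsilon\bar{\mathsf N}^j$ then offsets every negative coefficient. So $\mathsf Q^j_\theta$ is a probability mixture, with weight at least $1-2\varepsilon$ on $\mathsf N_\theta^{j,+}$. On half $j$, the means of $\mathsf P^j_\theta$ and $\mathsf Q^j_\theta$ are $m_\theta$ and $m'_\theta$, respectively.

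Under the first prior, $G=0$. With probability $\pi_\theta$, a node has parameters $(\beta_\theta,\lambda_\theta)$ and path law $\mathsf P^1_\theta\otimes\mathsf P^2_\theta$. The data are $y=z$.

Under the second prior, $g_{kk}=\delta$. With probability $\pi'_\theta$, a node has parameters $(\beta'_\theta,\lambda'_\theta)$ and path law $\mathsf Q^1_\theta\otimes\mathsf Q^2_\theta$.

By (B.2),
$$
\sum_\theta\pi'_\theta\,\mathsf Q^1_\theta\otimes\mathsf Q^2_\theta=\sum_\alpha\pi_\alpha\,\mathsf P^1_\alpha\otimes\mathsf P^2_\alpha .
$$
The law of $z$ is therefore the same under both priors.

**Step 3 (Mixing).** Every path law above is within $4\varepsilon$ of a product measure. At a lag $j\le T/2$, its mixing coefficient is thus at most $12\varepsilon\le12\varphi(j)$. At a lag $j>T/2$, the past lies in the first half and the future in the second, so the coefficient is zero. Assumption 2 holds under both priors.

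By (B.3) and Lemma B.1, the laws of the data are within $CT\varphi(T/2)\to0$ of each other. This proves the second assertion. ∎

### B.4 Technical lemma

The paths $z_i$ respond to a population mean, whereas (2.1) uses the realized community average. The next lemma shows that the difference cannot be detected.

**Lemma B.1.** *Under the second prior of Appendix B.2 or B.3, let $y$ solve (2.1) with the errors (B.1) and $y_{i0}=e_{i0}$. The laws of $y$ and $z$ are at total variation distance at most $CT\delta$.*

*Proof.* Let $l$ be the source community, so that $l=k$ in Appendix B.3. Let $\bar\mu$ be the expectation of a path in community $l$, averaged over the types. Condition on all the types, and put $\Psi_i=(I-\beta_iL)^{-1}L$.

For $s\in[0,\delta]$, define the affine map $\mathcal T_s$ by
$$
(\mathcal T_sy)_i=y_i-s\Psi_i(\bar y_l-\bar\mu)
$$
for nodes of community $k$, leaving the other nodes unchanged. The paths $z$ satisfy (2.1) with $\bar\mu$ in place of $\bar y_l$. Subtracting the two recursions gives $z=\mathcal T_\delta y$.

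Each $\Psi_i$ is strictly lower triangular in time, so $\mathcal T_s$ has Jacobian one. If $z$ has density $\mathsf p=\prod_i\mathsf p_i$, then $y$ has density $\mathsf p\circ\mathcal T_\delta$. Also, since $\|\Psi_i\|\le C$ and $\delta\to0$, the relation $z=\mathcal T_sy$ implies $\|\bar y_l-\bar\mu\|\le2\|\bar z_l-\bar\mu\|$.

Differentiate $\mathsf p\circ\mathcal T_s$ in $s$, and change variables to $z=\mathcal T_sy$. This gives
$$
\int|\mathsf p\circ\mathcal T_\delta-\mathsf p|\le2\delta\,\mathbb E\Big[\Big\|\sum_{i:\,k_i=k}\Psi_i^\top\nabla\log\mathsf p_i(z_i)\Big\|\,\|\bar z_l-\bar\mu\|\ \Big|\ \text{types}\Big].
$$
Given the types, the scores $\nabla\log\mathsf p_i(z_i)$ are independent and centered. Each has expected squared norm at most $T+1$, because Fisher information is convex under mixtures. The first factor therefore has second moment $O(NT)$.

After averaging over the types, the paths of community $l$ are independent with mean $\bar\mu$ and bounded coordinate variances. The second factor therefore has second moment $O(T/N)$. The Cauchy–Schwarz inequality gives the bound $CT\delta$. ∎
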